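# A Dimension-Free Lagrange Principle for Nonconvex Nonsmooth Uncertain Multiobjective Optimization, and the Spaces in Which It Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust multiobjective problems with uniformly Lipschitz data and arbitrary uncertainty sets. Suppose that a point of a Hilbert space is robustly weakly efficient on a ball of radius $R$, and that the data are $L$-Lipschitz there. We prove that some Lagrangian formed from at most $N$ nearly worst-case scenarios is minimized, up to $13Lr/\sqrt N$, at the center of a sub-ball of radius $r=2^{-N}R$. We then determine the decision spaces in which a principle of this kind holds, with the number of scenarios and the relative radius depending only on the prescribed error. It holds on all subsets of a metric space if and only if the space does not contain the complete binary trees with uniformly bounded distortion. For Banach spaces, this means superreflexivity. In $\ell_p$ and $L^p$, $1<p<\infty$, we find the optimal order of the error in both parameters. Weak and strong KKT versions follow under qualification conditions.

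**Keywords** Robust necessary optimality conditions · Nonconvex nonsmooth uncertain multiobjective optimization · Lagrange principle · Superreflexivity · Binary trees

**Mathematics Subject Classification** 90C46 · 90C29 · 90C34 · 49J52 · 46B85

## 1 Introduction

Robust multiobjective optimization compares decisions by their worst performance over sets of scenarios [4]. Its necessary conditions come in three strengths. Fritz John (FJ) conditions require a nonzero multiplier. Weak Karush–Kuhn–Tucker (WKKT) conditions require a positive multiplier for some objective, and strong ones (SKKT) require this for every objective. Their model is John's theorem [13]: for smooth data on $\mathbb R^n$ and a compact scenario set, a solution is stationary for a Lagrangian made of at most $n+1$ worst-case scenarios.

Nonsmooth versions usually assume compactness, upper semicontinuity in the uncertain parameter, and closedness of a subdifferential mapping; see [7, 8]. Wang, Li and Feng [22] asked whether such assumptions can be dropped while the conclusion is kept. Building on [9], they obtained conditions in Banach spaces through the Stone–Čech compactification. These conditions involve ideal scenarios, subgradients taken at different points, and a weak\* closure, so they do not exhibit a Lagrangian. Related estimates for general suprema appear in [18, 19]. In infinite dimensions, these results bound neither the number of scenarios nor the size of the region on which the conclusion holds.

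Dimension-free bounds are known for finitely many convex functions. They follow from Maurey's lemma [21], which also underlies no-dimensional Helly theorems [1, 11]. Without convexity, sampling subgradients does not suffice, because a combination of subgradients need not be a Fréchet subgradient of the corresponding combination of functions. The affine approximation theorem of [3] gives balls of definite radius, but that radius depends on the number of functions. This leaves the following question. When is a robust solution accompanied by one Lagrangian, with boundedly many actual scenarios, that is nearly minimized on a ball of definite size?

We answer this question for uniformly Lipschitz data.

- Theorems 3.1 and 3.2 give explicit bounds under a four-point inequality. It holds in Hilbert spaces, in $L^p$ for $1<p<\infty$, and in quadratic Wasserstein space.
- Theorem 4.1 treats every metric space. The best attainable error equals, within a factor of three, the reciprocal of the distortion needed to embed all finite binary trees.
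- Theorem 4.2 shows that, in $\ell_p$ and $L^p$ with $1<p<\infty$, the optimal error with $N$ scenarios at relative radius $\rho\le1/2$ has order
$$\min\{N,\log_2(1/\rho)\}^{-1/\max\{2,p\}}.$$

The idea is that, if no Lagrangian is nearly minimized, one can descend along any small set of scenarios. Adding the worst case of a point already reached, as in the cutting-set method [5], forces the next descent path to avoid that point. Doing so at all scales produces a tree. The four-point inequality and its dyadic telescoping come from the theory of Markov convexity [14, 16]. The Ramsey and subdivision steps in Sect. 4 follow Matoušek [15]. To our knowledge, the connection with multiplier rules is new.

Section 2 collects the definitions and tools. Section 3 proves the optimality conditions, and Sect. 4 characterizes the spaces in which they hold. Section 5 treats WKKT and SKKT conditions, and Sect. 6 concludes.

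## 2 Preliminaries

Let $(M,d)$ be a metric space and $\Omega\subseteq M$ a decision set. We write $B[x,r]$ for the closed ball in $\Omega$. In a Banach space, $\widehat\partial$ and $\partial$ denote the Fréchet and Clarke subdifferentials. All random points take finitely many values.

Let $(\varphi_w)_{w\in W}$ be real functions indexed by an arbitrary nonempty set of scenarios, and put $\Phi=\sup_w\varphi_w$. A *mixture* is a finitely supported probability $\mu$ on $W$, and $\varphi_\mu=\sum_w\mu(w)\varphi_w$. An *$N$-mixture* has at most $N$ points in its support. The value $N=\infty$ allows every mixture.

**Definition 2.1** A point $x$ is *$(\varepsilon,r)$-minimal* for a function $h$ if
$$h(y)\ge h(x)-\varepsilon r\qquad\text{for all }y\in B[x,r].$$

For a linear functional on a normed space, this says that its norm is at most $\varepsilon$.

**Definition 2.2** A *test problem* in $M$ consists of $\Omega\subseteq M$, $\bar x\in\Omega$, $R>0$ and a family $(\varphi_w)$ of 1-Lipschitz functions on $B[\bar x,R]$, such that $\Phi$ is finite and $\Phi\ge\Phi(\bar x)$ on this ball.

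Let $0<\rho\le1$. An *$(\varepsilon,N,\rho)$-certificate* is an $N$-mixture $\mu$ together with a point $x\in B[\bar x,R-\rho R]$ that is $(\varepsilon,\rho R)$-minimal for $\varphi_\mu$.

Let $e_M(N,\rho)$ be the infimum of the $\varepsilon>0$ for which every test problem in $M$ has such a certificate, and put
$$e(M)=\inf\{e_M(N,\rho):N\in\mathbb N,\ 0<\rho\le1\}.$$
We say that $M$ satisfies the *uniform Lagrange principle* if $e(M)=0$.

**Lemma 2.1** *Let $S\subseteq W$ be finite. Suppose that $x$ is not $(\varepsilon,r)$-minimal for $\varphi_\mu$ for any mixture $\mu$ supported in $S$. Then there is a random point $Y\in B[x,r]$ with*
$$\mathbb E\varphi_w(Y)\le\varphi_w(x)-\varepsilon r\qquad(w\in S).$$

**Proof** If $S$ is empty, take $Y=x$. Otherwise, consider the convex hull of the vectors $(\varphi_w(y)-\varphi_w(x)+\varepsilon r)_{w\in S}$, where $y\in B[x,r]$. If it missed the open negative orthant, separation would give a probability vector $\mu$ that is nonnegative on it. Then $x$ would be $(\varepsilon,r)$-minimal for $\varphi_\mu$. So the hull meets that orthant, and this gives $Y$. □

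Let $q\ge2$ and $0<c\le1$. The space $M$ satisfies the *fork inequality* with constants $(q,c)$ if, for all $x,x',y,z\in M$,
$$\frac{d(x,y)^q+d(x,z)^q}{2^q}+2c\,\frac{d(y,z)^q}{4^q}\le d(x,x')^q+\frac{d(x',y)^q+d(x',z)^q}{2}.\tag{1}$$

**Proposition 2.1** (cf. [16]) *Inequality (1) holds in every normed space in which*
$$\Big\|\frac{a+b}2\Big\|^q+c\Big\|\frac{a-b}2\Big\|^q\le\frac{\|a\|^q+\|b\|^q}2\qquad\text{for all }a,b.\tag{2}$$
*It holds with $(q,c)=(2,1)$ in the quadratic Wasserstein space over a separable Hilbert space.*

**Proof** Put $a=x'-x$, $b=y-x'$ and $b'=z-x'$. Add (2) for $(a,b)$ and $(a,b')$, and use
$$\Big\|\frac{a-b}2\Big\|^q+\Big\|\frac{a-b'}2\Big\|^q\ge2\Big\|\frac{b-b'}4\Big\|^q.$$
In Wasserstein space, glue optimal couplings of $x'$ with $x$, $y$ and $z$, and integrate the Hilbert space inequality. □

Inequality (2) holds with $(q,c)=(2,1)$ in Hilbert spaces. In $L^p$ and $\ell_p$, it holds with $(p,1)$ for $2\le p<\infty$ and with $(2,p-1)$ for $1<p\le2$; see [2].

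Let $T_D$ be the complete binary tree of height $D$, with its graph metric $d_T$. It *embeds in $M$ with distortion at most $\delta$* if there are $s>0$ and $\iota:T_D\to M$ such that
$$\frac s\delta\,d_T(a,b)\le d(\iota a,\iota b)\le s\,d_T(a,b)\qquad(a,b\in T_D).\tag{3}$$
Let $\Delta(M)\in[1,\infty]$ be the infimum of the $\delta$ for which every $T_D$ embeds with distortion at most $\delta$. We use the following known results.

**Proposition 2.2**

- (a) [6] *A Banach space $X$ is superreflexive if and only if $\Delta(X)=\infty$.*
- (b) [20] *Every superreflexive space has an equivalent norm satisfying (2) for some $q$ and $c$.*
- (c) [6, 15] *For $2\le q<\infty$ and $D\ge2$, the tree $T_D$ embeds in $\ell_q$ with distortion at most $C_q(\log D)^{1/q}$.*
- (d) [10] *For every $n$, every infinite-dimensional Banach space has a subspace that is 2-isomorphic to $\ell_2^n$.*

Finally, let $K=\{1,\dots,l\}$ and $I=\{1,\dots,m\}$. For arbitrary nonempty sets $U_k$ and $V_i$, put
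$$F_k=\sup_{u\in U_k}f_k(\cdot,u),\qquad G_i=\sup_{v\in V_i}g_i(\cdot,v).$$
The robust problem is
$$(RMP)\qquad\min_{x\in\Omega}\ (F_1(x),\dots,F_l(x))\quad\text{s.t.}\quad G_i(x)\le0,\ i\in I.$$
We work under the following hypothesis, where $L,R>0$.

**(H)** On $B[\bar x,R]$, all $f_k(\cdot,u)$ and $g_i(\cdot,v)$ are $L$-Lipschitz, and all $F_k$ and $G_i$ are finite. The point $\bar x$ is feasible, and no feasible $x\in B[\bar x,R]$ has $F_k(x)<F_k(\bar x)$ for every $k$.

Under the standing assumptions of [22], every local robust weakly efficient solution satisfies (H) for some $L$ and all small $R$.

## 3 A Dimension-Free Study of Optimality Conditions

We begin with the scalar result, which also covers approximate minimizers.

**Theorem 3.1** *Let $M$ satisfy (1). Let the $\varphi_w$ be 1-Lipschitz on $B[\bar x,R]$. Suppose that $\Phi$ is finite and $\Phi\ge\Phi(\bar x)-\sigma R$ on this ball, where $\sigma\ge0$. Let $N\in\mathbb N$, $r=2^{-N}R$ and*
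$$\varepsilon>\sigma+12(cN)^{-1/q}.$$
*Then some $x\in B[\bar x,R-r]$ is $(\varepsilon,r)$-minimal for $\varphi_\mu$ for some $N$-mixture $\mu$.*

**Proof** Suppose not. Choose $\eta>0$ such that $\beta=\varepsilon-\eta>\sigma+12(cN)^{-1/q}$. For each $y\in B[\bar x,R]$, choose $w(y)\in W$ with $\varphi_{w(y)}(y)\ge\Phi(y)-\eta r$. Define the concave functions
$$\Psi_n(s)=2-s^2-2cn\,12^{-q}(\beta+s)_+^q.$$
We prove the following statement by induction on $n=0,\dots,N$.

$(P_n)$ *Let $\ell=2^nr$, $x\in B[\bar x,R-\ell]$ and $S\subseteq W$ with $|S|\le N-n$. There is a random point $Y\in B[x,\ell]$ such that*
$$\mathbb E\varphi_w(Y)\le\varphi_w(x)-\varepsilon\ell\qquad(w\in S),\tag{4}$$
$$\mathbb E\Big(\frac{d(x,Y)}\ell\Big)^q\le\Psi_n(s),\qquad\text{where }s=\frac{\mathbb E\Phi(Y)-\Phi(x)}\ell.\tag{5}$$

Since $\Phi$ is 1-Lipschitz, $|s|\le1$. Thus $\Psi_0(s)\ge1$, and $(P_0)$ follows from Lemma 2.1.

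Assume $(P_n)$ with $n<N$, and put $\ell=2^nr$. Let $x\in B[\bar x,R-2\ell]$ and $|S|\le N-n-1$. Use $(P_n)$ three times:

1. Draw $P$ from the law associated with $(x,S)$.
2. Given $P$, draw $Y$ from the law associated with $(P,S)$.
3. Given $P$ and $Y$, draw $Z$ from the law associated with $(P,S\cup\{w(Y)\})$.

These steps are allowed because $P\in B[\bar x,R-\ell]$. Let $Y'$ be $Y$ or $Z$, according to an independent fair coin. Then $Y'\in B[x,2\ell]$, and $Y'$ satisfies (4) with $2\ell$ in place of $\ell$. Put
$$s_1=\frac{\mathbb E\Phi(P)-\Phi(x)}\ell,\qquad s_2=\frac{\mathbb E\Phi(Y')-\mathbb E\Phi(P)}\ell,\qquad s=\frac{s_1+s_2}2.$$
Thus $s$ is the quantity in (5) for $Y'$ at level $n+1$.

The added scenario separates $Y$ from $Z$. Indeed, applying (4) to $Z$ conditionally on $P$ and $Y$, and using $r\le\ell$, we obtain
$$\mathbb Ed(Y,Z)\ge\mathbb E\big[\varphi_{w(Y)}(Y)-\varphi_{w(Y)}(Z)\big]\ge\mathbb E\Phi(Y)-\mathbb E\Phi(P)+\beta\ell.$$
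Also, $\mathbb E\Phi(Y')\le\mathbb E\Phi(Y)+\frac12\mathbb Ed(Y,Z)$. Hence
$$\mathbb Ed(Y,Z)\ge\tfrac23(\beta+s_2)_+\,\ell.\tag{6}$$

Apply (1) to $(x,P,Y,Z)$, divide by $2\ell^q$, and take expectations. By (6) and Jensen's inequality,
$$\mathbb E\Big(\frac{d(x,Y')}{2\ell}\Big)^q+c\,6^{-q}(\beta+s_2)_+^q\le\frac12\mathbb E\Big(\frac{d(x,P)}\ell\Big)^q+\frac12\mathbb E\Big(\frac{d(P,Y')}\ell\Big)^q.$$
Apply (5) conditionally to each of the three draws. By concavity of $\Psi_n$, the right side is at most $\frac12\Psi_n(s_1)+\frac12\Psi_n(s_2)$. Since $\Psi_n(t)+t^2$ is also concave in $t$, this is at most $\Psi_n(s)-(s-s_2)^2$.

Now $|s-s_2|\le1$, $q\ge2$ and $c\le1$. Therefore
$$(s-s_2)^2+c\,6^{-q}(\beta+s_2)_+^q\ge c\,6^{-q}\big(|s-s_2|^q+(\beta+s_2)_+^q\big)\ge2c\,12^{-q}(\beta+s)_+^q.$$
This proves (5) at level $n+1$ and completes the induction.

Apply $(P_N)$ with $x=\bar x$ and $S=\emptyset$. Here $\ell=R$, so $s\ge-\sigma$. Thus
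$$0\le\Psi_N(s)\le2-2cN\,12^{-q}(\beta-\sigma)^q<0,$$
a contradiction. □

Let $\rho\le1/2$ and $n=\min\{N,\lfloor\log_2(1/\rho)\rfloor\}$. Applying Theorem 3.1 with $n$ scenarios on the ball of radius $2^n\rho R$ shows that (1) implies
$$e_M(N,\rho)\le12(cn)^{-1/q}.\tag{7}$$

We return to (RMP). From now on in this section, $W$ is the disjoint union of the $U_k$ and the $V_i$, and
$$\varphi_u=f_k(\cdot,u)-F_k(\bar x)\quad(u\in U_k),\qquad\varphi_v=g_i(\cdot,v)\quad(v\in V_i).$$
For a mixture $\mu$, the function $\varphi_\mu$ differs by a constant from the Lagrangian
$$\mathcal L_\mu=\sum_{k\in K}\sum_{u\in U_k}\mu(u)f_k(\cdot,u)+\sum_{i\in I}\sum_{v\in V_i}\mu(v)g_i(\cdot,v).$$
Its multipliers $\theta_k=\mu(U_k)$ and $\lambda_i=\mu(V_i)$ are nonnegative and sum to one. The *$\eta$-active* scenarios form the set
$$W^\eta=\{w\in W:\varphi_w(\bar x)\ge-\eta\}.$$

**Theorem 3.2** *Assume (H). Let $\varepsilon>L\,e_M(N,\rho)$ and $r=\rho R$. There are an $N$-mixture $\mu$ supported in $W^{3LR}$ and a point $x\in B[\bar x,R-r]$ such that*
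$$\mathcal L_\mu(y)\ge\mathcal L_\mu(x)-\varepsilon r\qquad\text{for all }y\in B[x,r].\tag{8}$$
*Moreover, $\lambda_i=0$ whenever $G_i(\bar x)<-3LR$. If $M$ satisfies (1), one may take any $N\in\mathbb N$, $\rho=2^{-N}$ and any $\varepsilon>12L(cN)^{-1/q}$.*

**Proof** We have $\Phi=\max_{k,i}\{F_k-F_k(\bar x),G_i\}$ and $\Phi(\bar x)=0$. A point of the ball with $\Phi<0$ would be feasible and would strictly improve every objective. Thus $\Phi\ge0$ on the ball.

Scenarios outside $W^{3LR}$ satisfy $\varphi_w<-2LR$ there, so discarding them does not change $\Phi$ on the ball. The functions $\varphi_w/L$, $w\in W^{3LR}$, therefore form a test problem, and a certificate gives (8). If $G_i(\bar x)<-3LR$, then $V_i$ misses $W^{3LR}$. The last assertion follows from (7). □

**Corollary 3.1** *Let $\Omega=X$ be a Banach space satisfying (2), and assume (H). For every $N\in\mathbb N$ and $\eta>0$, there are an $N$-mixture $\mu$ supported in $W^\eta$, a point $x$ with $\|x-\bar x\|<\eta$, and $\xi\in\widehat\partial\mathcal L_\mu(x)$ such that*
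$$\|\xi\|<12L(cN)^{-1/q}+\eta,\qquad\lambda_iG_i(\bar x)=0\quad(i\in I).$$

**Proof** Decrease $R$ so that $R<\eta$, $3LR\le\eta$, and $G_i(\bar x)<-3LR$ whenever $G_i(\bar x)<0$. Choose
$$12L(cN)^{-1/q}<\varepsilon<\varepsilon'<12L(cN)^{-1/q}+\eta,$$
and let $x_0$, $\mu$ and $r$ satisfy (8).

Ekeland's principle gives a point $z$ with $\|z-x_0\|\le r\varepsilon/\varepsilon'<r$ that minimizes $\mathcal L_\mu+\varepsilon'\|\cdot-z\|$ on $B[x_0,r]$. The space $X$ is uniformly convex, hence Asplund. The fuzzy sum rule [17, Theorem 2.33] therefore gives Fréchet subgradients of $\mathcal L_\mu$, at points arbitrarily close to $z$, whose norms exceed $\varepsilon'$ by arbitrarily little. □

**Remark 3.1** In these spaces, Corollary 3.1 implies [22, Theorem 3.1], with discrete uncertainty sets and with the outer limit taken along nets.

To see this, let $A$ be the weak\* closed convex hull of the cluster points of all sequences $\xi_n\in\partial\varphi_{w_n}(x_n)$ with $x_n\to\bar x$ and $\varphi_{w_n}(\bar x)\to0$. For each direction $h$, the corollary and Clarke's sum rule give such a sequence with $\liminf_n\langle\xi_n,h\rangle\ge0$. Hence $0\in A$. Each of these cluster points lies in the relaxed subdifferential of [22] at an active point of the compactification, belonging to an objective or to a constraint with $G_i(\bar x)=0$.

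The first example shows that the point $x$ must be allowed to move. The second shows that the Lagrangian condition is strictly stronger than the one in [22].

**Example 3.1** Let $X=\mathbb R$, $U=\mathbb N$, $r_n=2^{-n}$, $g\equiv-1$ and
$$f(x,n)=x-r_n+14\max\{0,r_n-|x+2r_n|\}.$$
Then $F(x)=x$ for $x\ge0$, and $f(\cdot,n)\ge0$ on $[-\frac52r_n,-\frac54r_n]$. So $0$ is a local robust solution.

Every scenario has derivative $1$ at $0$. So does every ideal scenario, since $f(x,n)\to x$. Thus no mixture of real or ideal scenarios is stationary at $0$. Convergent sequences in $\beta\mathbb N$ are eventually constant, so this example also shows that the outer limit in [22] must be read with nets.

**Example 3.2** Let $X=\mathbb R^2$, $U=\{-1,1\}$, $g\equiv-1$ and $f(x,u)=x_1+u(x_2+|x_1|)$. Both scenarios are active at $0$, with $(0,1)\in\partial_1f(0,1)$ and $(0,-1)\in\partial_1f(0,-1)$. The condition of [22] therefore holds at $0$.

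A mixture has the form $x_1+t(x_2+|x_1|)$ with $|t|\le1$. From any point, a step $-re_1$ lowers it by at least $(1-|t|)r$, and one of the steps $\pm re_2$ lowers it by $|t|r$. No point is $(\varepsilon,r)$-minimal for $\varepsilon<1/2$, so Theorem 3.2 excludes the origin.

## 4 Characterization and Sharpness

We first show that a tree obstructs every mixture, however many scenarios it uses.

**Lemma 4.1** *Suppose that $T_D$ embeds in $M$ with distortion at most $\delta$.*

- (i) *If $D\ge\delta/\rho$, then $e_M(\infty,\rho)\ge1/(2\delta)$.*
- (ii) *If $M$ is a normed space and $D\ge2\delta/\rho$, there is a test problem with $\Omega=M$ and finite $W$ that has no $(\varepsilon,\infty,\rho)$-certificate for $\varepsilon<1/(12\delta)$.*

**Proof** Take $s$ and $\iota$ as in (3). Let $A=\iota(T_D)$, and let $\bar x$ be the image of the root. Let $W$ be the set of root-to-leaf branches, and put
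$$\varphi_w(\iota a)=-\frac s\delta\,d_T(a,w).$$
These functions are 1-Lipschitz on $A$, and $\Phi\equiv0$.

When we pass from a vertex to its two children, each $\varphi_w$ increases at neither child and falls by $s/\delta$ at one of them at least. Hence every mixture falls by at least $s/(2\delta)$ at some child.

(i) Take $\Omega=A$ and $R=s/\rho$. A vertex at distance less than $R$ from $\bar x$ has depth less than $\delta/\rho\le D$. It therefore has two children, both within distance $s=\rho R$.

(ii) Extend each $\varphi_w$ to a 1-Lipschitz function on $M$, and put
$$\tilde\varphi_w=\tfrac13\big(\varphi_w+2\operatorname{dist}(\cdot,A)\big).$$
These functions are 1-Lipschitz. Their maximum is nonnegative and vanishes at $\bar x$.

Take $r=2s$ and $R=r/\rho$. Let $x\in B[\bar x,R-r]$, and let $a$ be a nearest point of $A$. Moving a distance $t\le\|x-a\|$ toward $a$ lowers every $\tilde\varphi_w$ by at least $t/3$.

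If $\|x-a\|\ge s$, this gives a decrease of $r/6$. Otherwise $\|a-\bar x\|<R$, so $a$ has depth less than $2\delta/\rho\le D$. Moving to $a$ and then to a suitable child stays in $B[x,r]$, and lowers a given mixture by at least $s/(6\delta)=r/(12\delta)$. □

The main result of the paper says that trees are the only obstruction.

**Theorem 4.1** *Every metric space $M$ satisfies*
$$\frac1{2\Delta(M)}\le e(M)\le\frac3{\Delta(M)},$$
*where $1/\infty=0$. In particular, $M$ satisfies the uniform Lagrange principle if and only if the complete binary trees do not embed in $M$ with uniformly bounded distortion.*

**Proof** The lower bound follows from Lemma 4.1(i). For the upper bound, let $0<\varepsilon<e(M)$, $D\ge2$ and $0<\gamma<\varepsilon/12$. We embed $T_D$ with distortion at most $(\varepsilon/3-4\gamma)^{-1}$. Since $D$, $\gamma$ and $\varepsilon$ are arbitrary, this suffices.

Choose integers, in this order, with
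$$p>D/\gamma,\qquad h=D^p,\qquad Q>(2h/\gamma+2)^{2h}.$$
Let $\mathcal T$ be the tree of words of length at most $h$ in $Q$ letters, and let $N=|\mathcal T|$. Choose an integer $J>N/\gamma^2$, and put $\rho=1/(hJ)$.

Some test problem has no $(\varepsilon,N,\rho)$-certificate. After rescaling the metric and the functions by the same factor, we may assume $R=h$. Then $r=\rho R=1/J$.

*Step 1: simultaneous descent.* Let $x\in B[\bar x,h-1]$ and $|S|\le N$. We claim that some $y\in B[x,1]$ satisfies
$$\varphi_w(y)\le\varphi_w(x)-(\varepsilon-\gamma)\qquad(w\in S).\tag{9}$$
Starting at $x$, take $J$ successive random steps from Lemma 2.1. Each step starts in $B[\bar x,R-r]$, so this is possible.

For $w\in S$, each increment of $\varphi_w$ has absolute value at most $1/J$ and conditional mean at most $-\varepsilon/J$. The sum of the centered increments has variance at most $1/J$. By Chebyshev's inequality, the endpoint violates (9) for some $w\in S$ with probability at most $N/(J\gamma^2)<1$. This proves the claim.

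*Step 2: growing a tree.* Order $\mathcal T$ lexicographically, with each word preceding its extensions. In this order, we define points $x_a\in B[\bar x,|a|]$ and scenarios $w_a$ with
$$\varphi_{w_a}(x_a)\ge\Phi(x_a)-\gamma.$$
Put $x_\emptyset=\bar x$. For $b\ne\emptyset$, obtain $x_b$ from the point of its parent by Step 1, with $S=\{w_a:a<b\}$.

Let $a<b$, and let $a\wedge b$ be their longest common prefix. Every word after $a\wedge b$ on the path to $b$ comes later than $a$. Hence
$$\varphi_{w_a}(x_b)\le\Phi(x_{a\wedge b})-(\varepsilon-\gamma)(|b|-|a\wedge b|).$$
Since $\varphi_{w_a}$ is 1-Lipschitz,
$$d(x_a,x_b)\ge\Phi(x_a)-\Phi(x_{a\wedge b})-\gamma+(\varepsilon-\gamma)(|b|-|a\wedge b|).\tag{10}$$
Moreover, the function $H=\varphi_{w_\emptyset}$ falls by at least $\varepsilon-\gamma$ along every edge.

*Step 3: making the levels uniform.* Color each leaf by the list of pairs
$$\Big(\Big\lfloor\frac{\Phi(x_a)-\Phi(\bar x)}\gamma\Big\rfloor,\ \Big\lfloor\frac{H(x_a)-H(\bar x)}\gamma\Big\rfloor\Big),$$
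where $a$ runs through its nonempty prefixes. There are fewer than $Q$ colors.

Working from the leaves toward the root, give each vertex a color shared by two of its children, and keep those two. This yields a complete binary subtree $T$ of height $h$ whose leaves have one color. On each level of $T$, both $\Phi$ and $H$ vary by less than $\gamma$.

*Step 4: choosing a scale.* Let $\psi(t)$ be the value of $\Phi$ at level $t$ on a fixed branch of $T$. Then $\psi$ is 1-Lipschitz, and $\psi(h)\ge\psi(0)$ because $\bar x$ minimizes $\Phi$.

We claim that there are integers $t_0\ge0$ and $\ell\ge1$, with $t_0+D\ell\le h$, such that
$$\psi(t_0+(j+1)\ell)-\psi(t_0+j\ell)\ge-\gamma\ell\qquad(0\le j<D).\tag{11}$$
Suppose not. Divide an integer interval of length $D\ell$, on which $\psi$ has mean slope $s\ge0$, into $D$ equal parts. One part has slope below $-\gamma$, so another has slope at least $s+\gamma/D$. Starting with $[0,h]$ and repeating $p$ times gives a slope of at least $p\gamma/D>1$, which is impossible.

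*Step 5: the embedding.* Map the root of $T_D$ to a vertex of $T$ at level $t_0$. Recursively, map the two children of each vertex to descendants of its image that lie $\ell$ levels further down and pass through different children. This map preserves common ancestors.

Let $a<b$ be image vertices, and write
$$|a|-|a\wedge b|=i\ell,\qquad|b|-|a\wedge b|=j\ell.$$
Their preimages are at distance $i+j\ge1$, and $d(x_a,x_b)\le(i+j)\ell$.

By Step 3 and (11), we have $\Phi(x_a)-\Phi(x_{a\wedge b})\ge-\gamma i\ell-2\gamma$. Thus (10) gives
$$d(x_a,x_b)\ge\ell\,[\varepsilon j-4\gamma(i+j)].\tag{12}$$
If $i\ge j$, compare $b$ with the ancestor of $a$ on the same level. This gives
$$H(x_b)-H(x_a)\ge(\varepsilon-\gamma)(i-j)\ell-\gamma.$$
Therefore
$$d(x_a,x_b)\ge\ell\,[\varepsilon(i-j)-4\gamma(i+j)],\tag{13}$$
and (13) is trivial if $i<j$. Adding two thirds of (12) to one third of (13), we obtain
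$$d(x_a,x_b)\ge(\varepsilon/3-4\gamma)(i+j)\ell.$$
This is the required embedding. □

**Corollary 4.1** *For a Banach space $X$, the following are equivalent.*

- (i) *$X$ is superreflexive.*
- (ii) *There are $A,C\ge1$ and $q\ge2$ such that $e_X(N,2^{-N}/A)\le CN^{-1/q}$ for all $N\in\mathbb N$.*
- (iii) *$X$ satisfies the uniform Lagrange principle.*
- (iv) *For every $\varepsilon>0$, there is $\rho>0$ such that every test problem with $\Omega=X$ and finite $W$ has an $(\varepsilon,\infty,\rho)$-certificate.*

**Proof** Assume (i). By Proposition 2.2(b), there is a norm $|\cdot|$ satisfying (2) with $\|\cdot\|\le|\cdot|\le A\|\cdot\|$. A test problem for $\|\cdot\|$ restricts to one for $|\cdot|$. A point that is $(\varepsilon,r)$-minimal with respect to $|\cdot|$ is $(A\varepsilon,r/A)$-minimal with respect to $\|\cdot\|$. So Theorem 3.1 gives (ii).

The implications (ii) ⇒ (iii) ⇒ (iv) are immediate. If (i) fails, then $\Delta(X)<\infty$ by Proposition 2.2(a), and Lemma 4.1(ii) contradicts (iv). □

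**Remark 4.1** The counterexamples have finite uncertainty sets, so compactification cannot repair them. They also depend on nonconvexity. For finitely many convex functions, Maurey's lemma gives dimension-free certificates at $\bar x$, at every radius, in every space of nontrivial type. Some such spaces are not even reflexive [12].

Both parameters in Theorem 3.1 have the right order. In particular, the exponentially small radius is unavoidable, even with unlimited scenarios.

**Theorem 4.2** *Let $X$ be $\ell_p$ or $L^p[0,1]$, where $1<p<\infty$, and put $q=\max\{2,p\}$. There are constants $a_p,b_p>0$ such that, for all $N\in\mathbb N\cup\{\infty\}$ and $0<\rho\le1/2$,*
$$a_p\min\{N,\log_2(1/\rho)\}^{-1/q}\le e_X(N,\rho)\le b_p\min\{N,\log_2(1/\rho)\}^{-1/q}.$$

**Proof** The upper bound follows from (7). For the lower bound, note that $X$ contains every $\ell_q^n$ 2-isomorphically. This is clear if $q=p$, and it is Proposition 2.2(d) if $q=2$.

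Let $N$ be finite. Take a subspace $\Omega\cong\mathbb R^{2N}$ on which $|\cdot|_q\le\|\cdot\|\le2|\cdot|_q$, and put
$$\varphi_w(x)=\frac12\Big(x_w-\frac1{2N}\sum_{j=1}^{2N}x_j\Big),\qquad w=1,\dots,2N.$$
These functions form a test problem at $\bar x=0$. An $N$-mixture is supported in some set $S$ of exactly $N$ indices. For $t=r/(2N^{1/q})$, the step $-t\mathbf 1_S$ has norm at most $r$ and lowers the mixture by $t/4$. Hence $e_X(N,\rho)\ge\frac18N^{-1/q}$.

Next, by Proposition 2.2(c) and truncation of coordinates, $T_D$ embeds in $X$ with distortion at most $\delta_D=C(\log D)^{1/q}$. Choose $D_0\ge2$ such that $\delta_D\le\sqrt D$ for $D\ge D_0$, and take $D=\lceil D_0\rho^{-2}\rceil$. Then $D\ge\delta_D/\rho$. Lemma 4.1(i) gives
$$e_X(N,\rho)\ge\frac1{2\delta_D}\ge C'\big(\log_2(1/\rho)\big)^{-1/q}.$$
The two lower bounds together prove the theorem. □

## 5 Constraint Qualification and Regularity Condition

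Theorem 3.2 is of FJ type. We now bound the objective multipliers from below. Keep the notation and parameters of that theorem, and let $a>0$.

**Definition 5.1** A set $W'\subseteq W^{3LR}$ is *$a$-regular* if no $N$-mixture $\mu$ supported in $W'$ admits an $(a,r)$-minimal point of $\mathcal L_\mu$ in $B[\bar x,R-r]$.

The *Lagrangian constraint qualification* holds with constant $a$ if $W^{3LR}\setminus\bigcup_kU_k$ is $a$-regular. The *Lagrangian regularity condition* holds with constant $a$ if $W^{3LR}\setminus U_k$ is $a$-regular for every $k\in K$.

**Theorem 5.1** *In Theorem 3.2, let $a>\varepsilon$.*

- (i) *Under the Lagrangian constraint qualification with constant $a$, we have $\sum_k\theta_k\ge(a-\varepsilon)/(a+L)$.*
- (ii) *Under the Lagrangian regularity condition with constant $a$, we have $\theta_k\ge(a-\varepsilon)/(a+L)$ for every $k\in K$.*

**Proof** Let $W'$ be $a$-regular, and put $\theta=1-\mu(W')$. It suffices to prove $\theta\ge(a-\varepsilon)/(a+L)$, so assume $\theta<1$.

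Let $\mu'$ be $\mu$ conditioned on $W'$. Some $y\in B[x,r]$ satisfies $\mathcal L_{\mu'}(y)<\mathcal L_{\mu'}(x)-ar$. The remaining terms of $\mathcal L_\mu$ increase by at most $\theta Lr$. Hence (8) gives
$$-\varepsilon\le\theta L-(1-\theta)a,$$
which is the required bound. □

**Remark 5.1** Let $\Omega$ be a Banach space, and read the conditions of [22] as in Remark 3.1. Then its Mangasarian–Fromovitz qualification and regularity conditions imply the corresponding ones above, for some $a>0$, all small $R$, and all $N$ and $\rho$.

Indeed, separation and weak\* compactness give a unit vector $h$ and $a>0$ such that $\langle\xi,h\rangle\le-2a$ for all Clarke subgradients $\xi$ of the relevant nearly active scenarios near $\bar x$. By the mean value theorem, the step $rh$ lowers each of these scenarios by at least $2ar$.

The converse fails for the constraint qualification. Used as a constraint, the function in Example 3.2 satisfies our condition for every $a<1/2$, and violates that of [22] at the origin.

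## 6 Conclusions

For uniformly Lipschitz data and arbitrary uncertainty sets, whether a uniform Lagrange principle holds is decided by the geometry of the decision space. It holds exactly when large binary trees cannot be embedded with bounded distortion, which for Banach spaces means superreflexivity. In infinite-dimensional Hilbert space, error $\varepsilon L$ requires on the order of $\varepsilon^{-2}$ scenarios and a relative radius of $\exp(-\Theta(\varepsilon^{-2}))$, and these suffice.

The characterization concerns certificates on balls of definite relative radius. We have not determined whether the subdifferential statement of Corollary 3.1, with a bounded number of scenarios but no radius, already forces superreflexivity.
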